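# A short proof of the convergence bound for matrix-valued distributed stochastic optimization with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we give a short, self-contained proof of the convergence bound of Xia, Liu, Lu, and Gui for penalized stochastic gradient descent with gossip. The objectives are smooth and strongly convex, the penalties are convex and smooth with bounded gains, and the gossip step contracts at rate $p$. The original gradient bounds cannot hold on the whole space, so we impose them on a convex set containing the iterates and the solution. We obtain the bound with its original constants, in expectation and for the mean objective, for every step offset $a\ge5/p$ from a common initial state, and for $5/p\le a\le12/p$ from arbitrary initial states. Two examples show that the expectation, the normalization, and the proviso on the initial states cannot be dropped. The proof compares function values at the next network average, which also removes the penalty gains from the leading term.

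**Key words:** Distributed optimization; Matrix-valued optimization; Stochastic gradient descent; Penalty method; Gossip model

## 1 Introduction

### 1.1 Distributed stochastic optimization

In a distributed gradient method, each agent alternates between a step on its own objective and an exchange with its neighbors (Nedic and Ozdaglar, 2009). For smooth, strongly convex stochastic problems without constraints, Koloskova et al. (2019) showed that the network affects only the higher-order terms of the error. Koloskova et al. (2020) treated changing topologies under weaker noise assumptions. Recent analyses refine the dependence on the topology (Takezawa et al., 2026) or use Markov chains (Versini et al., 2026).

A typical proof combines a one-step inequality, a disagreement bound, and a weighted sum. We keep this outline. The telescoping sum is that of Lacoste-Julien et al. (2012), with the quadratic weights used by Stich et al. (2018).

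### 1.2 Constraints and penalty methods

A penalty replaces projection onto the feasible set by an extra gradient term (Mishchenko and Richtárik, 2018). Xia et al. (2023) added such terms to a gossip method with matrix variables. Their main result, Theorem 3, bounds the objective error of a weighted average of the iterates. Its proof expands the squared distance to the solution, estimates the objective and penalty gradients separately, and imports two lemmas from Koloskova et al. (2019). We know of no other proof of that theorem.

We instead apply smoothness at the next iterate and complete a square. This device comes from centralized stochastic approximation (Dekel et al., 2012; Lan, 2012). Composite methods similarly evaluate a regularizer at the next iterate to keep its gradient out of the bound (Duchi et al., 2010). Treating an average of local gradients as an inexact gradient is also established (see Rogozin et al., 2021). Our observation is that these devices dispose of the explicit penalty steps all at once, because the penalties are nonnegative and vanish at the solution.

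### 1.3 Gossip model

A gossip step preserves the mean of the states and shrinks their deviations from it (Xiao and Boyd, 2004). We use nothing else about the network. When the deviations are measured in root mean square, the triangle inequality and one induction control them. Lacoste-Julien et al. (2012, Appendix A) used an induction of this kind to bound centralized iterates.

### 1.4 Goal and contributions

We study the problem

$$
\min\ f(X):=\frac1N\sum_{i=1}^N f_i(X)\qquad\text{s.t. } g(X)\le0,\ h(X)=0,\tag{1}
$$

where $X\in\mathbb R^{n\times m}$ and $f_i(X)=\mathbb E_{\xi_i}F_i(X,\xi_i)$. In the notation of Section 3, the error bound in Theorem 3 of Xia et al. (2023) is

$$
R(K)=\frac{\mu a^3}{8S(K)}\|\bar X(0)-X^*\|^2+\frac{K(K+2a)}{\mu S(K)}\Big(\frac{\bar\sigma^2}{N}+\chi_2\Big)+\frac{320K\chi_3Q}{\mu^2S(K)p^2},\tag{2}
$$

where

$$
\begin{aligned}
\chi_2&=2M^2+4P_gM_g+4P_hM_h,\\
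\chi_3&=l+P_gl_g+P_hl_h+\mu,\\
Q&=E^2+2P_g^2M_g^2+2P_h^2M_h^2.
\end{aligned}
$$

Read literally, that theorem is vacuous: a strongly convex function cannot have bounded gradients on the whole space (see Nguyen et al., 2018). We therefore require the hypotheses only on a convex set containing the iterates and the solution. Koloskova et al. (2019) suggested a similar localization.

Once the hypotheses can be satisfied, the printed statement needs three corrections. Its left-hand side, $\sum_i f_i(X_{\rm avg}(K))-\sum_i f_i(X^*)$, needs an expectation and a factor $1/N$. In addition, the initial states and $a$ cannot both be arbitrary. The contributions are as follows:

1. Under Assumption 1, we prove $\mathbb Ef(X_{\rm avg}(K))-f(X^*)\le R(K)$ for $a\ge5/p$, provided that the initial states agree or $a\le12/p$ (Theorem 1). The proof consists of two short lemmas and a telescoping sum, and it imports no convergence result.

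2. The same argument replaces $\chi_2$ by $M^2$ and allows the gains to change at every iteration. With a larger last term, it covers all initial states for all $a\ge5/p$ (inequality (11)).

3. We show that the bound fails if any one of the three corrections is omitted (Examples 1 and 2).

## 2 Preliminaries

### 2.1 Notations

For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^{\rm T}Y)$ and $\|X\|$ is the Frobenius norm. A bold letter denotes a tuple $\boldsymbol U=(U_1,\dots,U_N)$ of matrices, with mean $\bar U=\frac1N\sum_iU_i$. For a matrix $Z$, the tuple $\boldsymbol U-Z$ has components $U_i-Z$. For random tuples we use the $L^2$ norm

$$
\|\boldsymbol U\|_{\rm rms}=\Big(\mathbb E\,\frac1N\sum_{i=1}^N\|U_i\|^2\Big)^{1/2}.
$$

Expanding the squares gives

$$
\frac1N\sum_i\|U_i\|^2=\|\bar U\|^2+\frac1N\sum_i\|U_i-\bar U\|^2.\tag{3}
$$

### 2.2 Matrix-valued function

Let $\Omega\subset\mathbb R^{n\times m}$ be convex, and let $\varphi$ be a real convex function of a matrix variable.

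**Definition 1** (Strong convexity and pseudo smoothness) Consider the inequalities

$$
\frac\mu2\|Y-X\|^2\le\varphi(Y)-\varphi(X)-\langle U,Y-X\rangle\le\frac l2\|Y-X\|^2\tag{4}
$$

for all $X,Y\in\Omega$ and all subgradients $U\in\partial\varphi(X)$. The function is $\mu$-strongly convex on $\Omega$ if the left inequality holds, and $l$-pseudo smooth on $\Omega$ if the right one holds.

A function is $l$-smooth if its gradient is $l$-Lipschitz. Integrating along a segment shows that it is then $l$-pseudo smooth.

## 3 Problem formulation

Let $X^*$ solve problem (1). The penalty functions are

$$
\mathcal A(X)=(g(X)+|g(X)|)^2,\qquad \mathcal B(X)=|h(X)|^2.
$$

Both are nonnegative and vanish at $X^*$. Let $A$ be a symmetric doubly stochastic $N\times N$ matrix, let $\kappa>0$, and put $W=I+\kappa(A-I)$. The rows and columns of $W$ sum to one.

**Algorithm 1** (Xia et al., 2023) Start from given states $X_i(0)$. For $k=0,\dots,K-1$, agent $i$ draws a sample $\xi_i(k)$, selects gains $P_{g_i}(k)$ and $P_{h_i}(k)$, and selects

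$$
H_i(k)\in P_{g_i}(k)\,\partial\mathcal A(X_i(k))+P_{h_i}(k)\,\partial\mathcal B(X_i(k)).
$$

It then computes

$$
\begin{aligned}
V_i(k)&=\nabla F_i(X_i(k),\xi_i(k))+H_i(k),\\
Y_i(k)&=X_i(k)-\zeta(k)V_i(k),\\
X_i(k+1)&=\sum_jW(i,j)Y_j(k).
\end{aligned}\tag{5}
$$

The step and the output are

$$
\zeta(k)=\frac4{\mu(a+k)},\qquad X_{\rm avg}(K)=\frac1{S(K)}\sum_{k=0}^{K-1}(a+k)^2\bar X(k),\qquad S(K)=\sum_{k=0}^{K-1}(a+k)^2.
$$

Xia et al. (2023) also impose a lower bound on the gains. We do not need it. Any measurable selections with $0\le P_{g_i}(k)\le P_g$ and $0\le P_{h_i}(k)\le P_h$ are allowed, where $P_g$ and $P_h$ are constants.

**Assumption 1** A convex set $\Omega$ contains $X^*$ and, almost surely, all $X_i(k)$ with $0\le k\le K$. Moreover:

(1) On $\Omega$, each $f_i$ is $\mu$-strongly convex with $\mu>0$, is $l$-smooth, and satisfies $\|\nabla f_i\|\le M$.

(2) $\mathcal A$ and $\mathcal B$ are convex. On $\Omega$, they are $l_g$- and $l_h$-pseudo smooth, and their subgradients have norms at most $M_g$ and $M_h$, respectively.

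(3) The samples of each iteration are independent of one another and of the past. For $X\in\Omega$, the matrix $\nabla F_i(X,\xi_i)$ has mean $\nabla f_i(X)$, and

$$
\mathbb E\|\nabla F_i(X,\xi_i)-\nabla f_i(X)\|^2\le\sigma_i^2,\qquad \mathbb E\|\nabla F_i(X,\xi_i)\|^2\le E^2.
$$

(4) The gossip step has rate $p\in(0,1]$: $\|Wv\|^2\le(1-p)\|v\|^2$ whenever the entries of $v\in\mathbb R^N$ sum to zero.

Xia et al. (2023) take the rate $p=\kappa(1-\delta_2(A))$ from Theorem 1 of Koloskova et al. (2019). In that theorem $\kappa\le1$, and $\delta_2(A)<1$ is the second largest eigenvalue modulus. Item (4) then holds, because the eigenvalues of $W$ on zero-sum vectors have modulus at most $1-\kappa+\kappa\delta_2(A)=1-p$.

Item (1) forces $\Omega$ to be bounded, so all expectations below are finite. We write $\bar\sigma^2=\frac1N\sum_i\sigma_i^2$ and

$$
L=l+P_gl_g+P_hl_h,\qquad G=E+P_gM_g+P_hM_h,
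$$

$$
d(k)=\|\boldsymbol X(k)-\bar X(k)\|_{\rm rms},\qquad \Gamma=\max\Big\{G,\ \frac{\mu pa\,d(0)}{12}\Big\}.
$$

## 4 Main results

In this section, we bound the distance from the current states to the next average, and then bound the objective error in terms of that distance. Both steps use the identity obtained by averaging Eq. (5):

$$
\bar X(k+1)=\bar Y(k)=\bar X(k)-\zeta(k)\bar V(k).\tag{6}
$$

### 4.1 Distance to the next average

**Lemma 1** Under Assumption 1, if $a\ge5/p$, then for $0\le k<K$,

$$
\|\boldsymbol X(k)-\bar X(k+1)\|_{\rm rms}\le4\Gamma\zeta(k)/p.
$$

**Proof** Put $b(k)=d(k)+\Gamma\zeta(k)$. Items (2) and (3) give $\|\boldsymbol V(k)\|_{\rm rms}\le G\le\Gamma$. By Eq. (3), the mean and the centered part of $\boldsymbol V(k)$ obey the same bound. The triangle inequality therefore gives

$$
\|\boldsymbol X(k)-\bar X(k+1)\|_{\rm rms}\le b(k),\qquad \|\boldsymbol Y(k)-\bar Y(k)\|_{\rm rms}\le b(k).
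$$

Item (4), applied to each matrix entry, yields $d(k+1)\le\sqrt{1-p}\,b(k)\le(1-p/2)b(k)$.

We show $b(k)\le4\Gamma\zeta(k)/p$ by induction. It holds for $k=0$, since $d(0)\le3\Gamma\zeta(0)/p$ by the definition of $\Gamma$. If it holds for $k$, then $\zeta(k)\le(1+p/5)\zeta(k+1)$ gives

$$
b(k+1)\le\Big[\Big(1-\frac p2\Big)\Big(1+\frac p5\Big)+\frac p4\Big]\frac{4\Gamma\zeta(k+1)}p\le\frac{4\Gamma\zeta(k+1)}p.\qquad\square
$$

### 4.2 One-step inequality

Let $r(k)=\mathbb E\|\bar X(k)-X^*\|^2$ and $e(k)=\mathbb Ef(\bar X(k))-f(X^*)$.

**Lemma 2** Under Assumption 1, for $0\le k<K$ and $\zeta=\zeta(k)$,

$$
2\zeta e(k)\le(1-\mu\zeta)r(k)-r(k+1)+\zeta^2\Big(\frac{\bar\sigma^2}N+M^2\Big)+\zeta L\|\boldsymbol X(k)-\bar X(k+1)\|_{\rm rms}^2.\tag{7}
$$

**Proof** Fix an outcome, omit the index $k$, and put $Z=\bar X(k+1)\in\Omega$ and $D=Z-\bar X$. With the current gains, let

$$
\tilde f_i=f_i+P_{g_i}\mathcal A+P_{h_i}\mathcal B,\qquad U_i=\nabla f_i(X_i)+H_i.
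$$

The penalties are nonnegative and vanish at $X^*$, so items (1) and (2) give

$$
\begin{aligned}
f_i(Z)&\le\tilde f_i(Z)\le\tilde f_i(X_i)+\langle U_i,Z-X_i\rangle+\tfrac L2\|X_i-Z\|^2,\\
f_i(X^*)&=\tilde f_i(X^*)\ge\tilde f_i(X_i)+\langle U_i,X^*-X_i\rangle+\tfrac\mu2\|X_i-X^*\|^2.
\end{aligned}
$$

Subtract and average over $i$. By convexity, $\frac1N\sum_i\|X_i-X^*\|^2\ge\|\bar X-X^*\|^2$ and $f(Z)\ge f(\bar X)+\langle\nabla f(\bar X),D\rangle$. Hence

$$
f(\bar X)-f(X^*)\le\langle\bar U,Z-X^*\rangle-\langle\nabla f(\bar X),D\rangle-\frac\mu2\|\bar X-X^*\|^2+\frac L{2N}\sum_i\|X_i-Z\|^2.\tag{8}
$$

Let $\varepsilon=\frac1N\sum_i\big(\nabla F_i(X_i,\xi_i)-\nabla f_i(X_i)\big)$. Eq. (6) says that $\zeta\bar U=-D-\zeta\varepsilon$, and so

$$
2\zeta\langle\bar U,Z-X^*\rangle=\|\bar X-X^*\|^2-\|Z-X^*\|^2-\|D\|^2-2\zeta\langle\varepsilon,D\rangle-2\zeta\langle\varepsilon,\bar X-X^*\rangle.\tag{9}
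$$

Multiply inequality (8) by $2\zeta$ and insert Eq. (9). The terms containing $D$ add up to

$$
-\|D\|^2-2\zeta\langle\nabla f(\bar X)+\varepsilon,D\rangle\le\zeta^2\|\nabla f(\bar X)+\varepsilon\|^2.\tag{10}
$$

Given the past, $\bar X$ is fixed and $\varepsilon$ is the average of $N$ independent centered matrices. Thus $\mathbb E\langle\varepsilon,\bar X-X^*\rangle=0$ and $\mathbb E\|\nabla f(\bar X)+\varepsilon\|^2\le M^2+\bar\sigma^2/N$. Taking expectations proves inequality (7). $\square$

### 4.3 Convergence bound

**Theorem 1** Under Assumption 1, for $a\ge5/p$ and $K\ge1$, Algorithm 1 satisfies

$$
\begin{aligned}
\mathbb Ef(X_{\rm avg}(K))-f(X^*)\le{}&\frac{\mu(a-1)^3}{8S(K)}\|\bar X(0)-X^*\|^2\\
&+\frac{K(K+2a-1)}{\mu S(K)}\Big(\frac{\bar\sigma^2}N+M^2\Big)+\frac{128KL\Gamma^2}{\mu^2S(K)p^2}.
\end{aligned}\tag{11}
$$

If $d(0)\le12G/(\mu pa)$, then

$$
\mathbb Ef(X_{\rm avg}(K))-f(X^*)\le R(K).\tag{12}
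$$

This condition holds for every $a$ when the initial states agree, and for all initial states when $a\le12/p$.

**Proof** Put $t=a+k$. Insert Lemma 1 into inequality (7) and multiply by $t^2/(2\zeta(k))=\mu t^3/8$. Since $t^3(1-\mu\zeta(k))=t^2(t-4)\le(t-1)^3$, we get

$$
t^2e(k)\le\frac\mu8\big[(t-1)^3r(k)-t^3r(k+1)\big]+\frac{2t}\mu\Big(\frac{\bar\sigma^2}N+M^2\Big)+\frac{128L\Gamma^2}{\mu^2p^2}.
$$

Sum over $0\le k<K$. The bracket telescopes to at most $(a-1)^3r(0)$, and $\sum_k2t=K(K+2a-1)$. Dividing by $S(K)$ and using the convexity of $f$ proves inequality (11).

If $d(0)\le12G/(\mu pa)$, then $\Gamma=G$. The Cauchy–Schwarz inequality gives $G^2\le(1+\frac12+\frac12)Q=2Q$. Together with $M^2\le\chi_2$ and $L\le\chi_3$, this proves inequality (12).

Equal initial states have $d(0)=0$. For arbitrary initial states, use the strong convexity of $f_1$, the identity $\sum_i(X_i(0)-\bar X(0))=0$, and the bound $\|\nabla f_1\|\le E$ implied by item (3). They give

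$$
\mu d(0)^2\le\frac1N\sum_i\langle\nabla f_1(X_i(0)),X_i(0)-\bar X(0)\rangle\le E\,d(0).
$$

Hence $d(0)\le G/\mu$, which suffices when $a\le12/p$. $\square$

**Remark 1** (What is simplified) Compared with the proof of Xia et al. (2023), three parts are no longer needed.

- The estimate of the squared mean penalized gradient disappears. Its counterpart $\|D\|^2$ enters Eq. (9) with a negative sign. The estimate used in their Lemma 5 actually yields $2M^2+4P_g^2M_g^2+4P_h^2M_h^2$, which can exceed $\chi_2$, whereas inequality (10) justifies the printed constant.
- The imported disagreement bound (their Lemma 6) is replaced by the induction in Lemma 1.
- The imported summation result (their Lemma 7) is replaced by $t^2(t-4)\le(t-1)^3$. No sign condition on $e(k)$ is required.

The proof also makes no use of vectorization, Slater's condition, or exactness of the penalty.

**Remark 2** (Convergence rate) Suppose that $a$, the gain bounds, and the constants in Assumption 1 do not depend on $K$. Since $S(K)\ge K^3/3$, the right-hand side of inequality (11) is at most $3(\bar\sigma^2/N+M^2)/(\mu K)+O(K^{-2})$. The gains and the network then appear explicitly only in the higher-order terms. Like the original bound, this is an upper bound on the objective error, and it does not assert that $X_{\rm avg}(K)$ is feasible.

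Table 1 compares Theorem 1 with the two closest results.

**Table 1 Comparison with the closest results**

| Reference | Penalized constraints | Requires $a\ge16l/\mu$ | Constant in the $1/(\mu K)$ term, up to an absolute factor |
|---|---|---|---|
| Koloskova et al. (2019), Theorem 4 | No | Yes | $\bar\sigma^2/N$ |
| Xia et al. (2023), Theorem 3 | Yes | No | $\bar\sigma^2/N+\chi_2$ |
| Theorem 1 | Yes | No | $\bar\sigma^2/N+M^2$ |

## 5 Examples

In this section, two scalar examples justify the corrections described in Section 1.4. In both, $\Omega=[-1,1]$, $h\equiv0$, $\kappa=1$, and every entry of $A$ is $1/N$. Thus $p=1$ and $M_h=l_h=0$.

**Example 1** (Expectation and normalization) Let $F_i(x,\xi)=x^2/2-\xi x$ with $\xi$ uniform on $\{-1,1\}$. Take $g\equiv-1$, $a=5$, and $X_i(0)=1$. Then $f_i(x)=x^2/2$, $X^*=0$, and the penalties vanish. All agents share the state

$$
\bar X(k+1)=(1-\zeta(k))\bar X(k)+\zeta(k)\bar\xi(k),
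$$

which stays in $\Omega$ because $\zeta(k)\le4/5$. Assumption 1 holds for all $K$ and $N$ with $\mu=l=M=\sigma_i=1$ and $E^2=2$.

With probability $2^{-NK}$, every sample equals 1, and then $f(X_{\rm avg}(K))-f(X^*)=1/2$. Since $R(K)\to0$, inequality (12) without the expectation fails with positive probability for large $K$.

For fixed $K$, the number $c=\mathbb EX_{\rm avg}(K)$ is positive and independent of $N$. Hence $\mathbb E\sum_i\big(f_i(X_{\rm avg}(K))-f_i(X^*)\big)\ge Nc^2/2$, while $R(K)$ is bounded in $N$. The factor $1/N$ therefore cannot be omitted.

**Example 2** (Initial states) Let $N=K=2$, $f_i(x)=x^2/2+9x$, and $g(x)=-x$, with exact gradients and all gains equal to 100. Then $X^*=0$ and $\mathcal A(x)=4\min\{x,0\}^2$. The constants are $\mu=l=1$, $M=E=10$, $M_g=l_g=8$, $\bar\sigma=0$, and $\chi_2=3400$.

Start from $X_1(0)=-1$ and $X_2(0)=1$, so that $\bar X(0)=X^*$. We have $V_1(0)=-792$ and $V_2(0)=10$, so both states at time 1 equal $1564/a$. For large $a$, the states at times 1 and 2 lie in $[0,1]$, and Assumption 1 holds. The only infeasible state is $-1$, where the gain rule of Xia et al. (2023) reads $400\ge1.9$ and is satisfied. However, $X_{\rm avg}(2)\ge782/a$, and so

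$$
f(X_{\rm avg}(2))-f(X^*)\ge\frac{7038}a,\qquad R(2)=\frac{6800}a+O(a^{-2}).
$$

Thus inequality (12) fails for large $a$ if the initial states are unrestricted. Inequality (11) still applies.

## 6 Conclusions

We have derived the bound of Xia et al. (2023) from one induction, one completed square, and a telescoping sum. Under Assumption 1 with bounded gains and $a\ge5/p$, it holds for the expected mean objective whenever the initial states agree or $a\le12/p$. A version with a larger last term holds for all initial states. Comparing function values at the next average makes a separate estimate of the penalty gradients unnecessary in the one-step inequality, and it removes the gains from the leading term.
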